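\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\vol{\operatorname{vol}}
\newcommand\dist{\operatorname{dist}}
\newcommand\supp{\operatorname{supp}}
\newcommand\FB{\varphi^t_\textup{FB}}
\newcommand\KS{\varphi^t_\textup{KS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Generic shifts make the Scholtes-type relaxation of or-constraints converge to M-stationary points}
\author{Claude}
\date{Autonomous unpublished manuscript}
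\maketitle

\begin{abstract}
Mehlitz proved that limits of exact KKT points of the Scholtes-type relaxation of an or-constrained program are weakly stationary under a Mangasarian--Fromovitz-type condition. First, we replace this condition by local error bounds. Second, we shift the relaxed constraints by $t^\theta\zeta$, where $t$ is the relaxation parameter and $0<\theta<1/2$. For $C^\infty$ data and almost every positive vector $\zeta$, all subproblems then satisfy LICQ, and limits of their approximate second-order points are M-stationary if the branches of the feasible set admit error bounds. For $\theta<1/3$, these limits are asymptotically M-stationary without any constraint qualification. The result carries over to complementarity constraints. Third, examples show that the exponent $1/2$ is sharp, that no prescribed sequence of shifts works for all programs, and that strong stationarity cannot be guaranteed.
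\end{abstract}

\noindent\textbf{MSC:} 65K05, 90C30, 90C33

\section{Introduction}

We are concerned with the \emph{mathematical program with or-constraints}
\begin{equation}\label{MPOC}\tag{MPOC}
\begin{aligned}
f(x)&\to\min\\
g_i(x)&\le0&\quad&i\in\mathcal M:=\{1,\dots,m\}\\
G_l(x)\le0\ \lor\ H_l(x)&\le0&&l\in\mathcal Q:=\{1,\dots,q\},
\end{aligned}
\end{equation}
whose data are at least continuously differentiable on $\R^n$. Its feasible set is called $X$. Equality constraints are allowed and will be written as pairs of inequalities. Programs of this type model alternatives without binary variables, and they include mathematical programs with complementarity constraints (MPCCs).

In \cite[Section~5]{M19}, Mehlitz rounds off the kink of the or-constraints with one of the functions
\[
\FB(a,b):=a+b-\sqrt{a^2+b^2+2t},\qquad
\KS(a,b):=\begin{cases}ab-t&a+b\ge0,\\-\frac12(a^2+b^2)-t&a+b<0,\end{cases}
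\]
where $t>0$. Both have the zero sublevel set $\{(a,b)\mid\min\{a,b\}\le0\ \lor\ ab\le t\}$. For $\varphi^t\in\{\FB,\KS\}$ and a \emph{shift} $\sigma=(w,u,v)\in\R^m\times\R^q\times\R^q$, consider
\begin{equation}\label{P}\tag{P$(t,\sigma)$}
\begin{aligned}
f(x)&\to\min\\
g_i(x)-w_i&\le0&\quad&i\in\mathcal M\\
\varphi^t(G_l(x)-u_l,H_l(x)-v_l)&\le0&&l\in\mathcal Q.
\end{aligned}
\end{equation}
The method of \cite{M19} is the case $\sigma=0$. Its convergence theorem \cite[Theorems~5.2 and~5.5]{M19} says that a limit of exact KKT points of P$(t_k,0)$, $t_k\to0$, is weakly stationary if MPOC-MFCQ holds there. Local minimizers of \eqref{MPOC}, however, are M-stationary under far weaker constraint qualifications, and solvers do not return exact KKT points. We address both gaps.
\begin{itemize}
\item For the unchanged method and $C^1$ data, local error bounds can replace MPOC-MFCQ (Theorem~\ref{thm:W}). Affine constraints thus need no qualification at all.
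\item Our main result, Theorem~\ref{thm:M}, concerns $C^\infty$ data and shifts $\sigma=t^\theta\zeta$, $0<\theta<1/2$, where the positive vector $\zeta$ may be drawn once at random. Almost surely, all subproblems satisfy LICQ, and limits of their \emph{approximate} second-order points are \emph{M-stationary} under error bounds for the branches of $X$. For $\theta<1/3$, they are asymptotically M-stationary without any constraint qualification.
\item The additional ingredients of Theorem~\ref{thm:M} cannot be dropped. Without a shift, even strict local minimizers of the subproblems may tend to a point which is not M-stationary, for affine data satisfying MPOC-MFCQ. Genericity, second-order information, and smoothness growing with the dimension are needed as well.
\end{itemize}

The closest earlier results deal with MPCCs. Scholtes \cite{S01} obtained M-stationary limits from second-order conditions under MPCC-LICQ. The same qualification is used for the second-order augmented Lagrangian method in \cite{ASS18} when multipliers are unbounded. Under MPCC-MFCQ, Scholtes' method is known to reach C-stationary points \cite{HKS13}. Shifting the kink, without rounding it, is the idea of Kanzow and Schwartz \cite{KS13}. Their method yields M-stationarity under a constant positive linear dependence condition, but its subproblems may violate LICQ, and the conclusion is lost for inexact KKT points \cite{KS15}. L\"ammel and Shikhman \cite{LS26} treat the same relaxed sets as disjunctive programs and work under MPCC-LICQ.

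Asymptotic M-stationarity was developed in \cite{AHSS19,M20,R21}. It is attained by augmented Lagrangian methods which keep the disjunctive set in their subproblems \cite{JKMW23}; see \cite{WTP26} for a smoothed variant with C- and M-stationary limits. Methods which examine the branches explicitly can certify stronger conditions \cite{BG18}. Our subject is relaxation, where the solver sees only an ordinary nonlinear program. We know of no earlier relaxation with regular subproblems which gives M-stationarity from inexact solutions without an LICQ-type condition or further assumptions on the iterates.

Section~\ref{sec:pre} collects notation and tools. The unshifted method is treated in Section~\ref{sec:W} and the shifted one in Section~\ref{sec:M}. Section~\ref{sec:ex} contains examples on sharpness, and Section~\ref{sec:end} some final comments.

\section{Notation and preliminaries}\label{sec:pre}

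\subsection{Basic notation}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\supp y$ for the set of indices of the nonzero entries of $y$, and $\vol$ for outer Lebesgue measure. Cubes are parallel to the axes. Put $N:=m+2q$ and $F:=(g,G,H)\colon\R^n\to\R^N$. For $y=(\lambda,\mu,\nu)\in\R^N$, let
\[
L(x,y):=f(x)+y\cdot F(x).
\]

We need some identities for $\FB$. Given $(\alpha,\beta)\in\R^2$, set $\gamma:=\FB(\alpha,\beta)$ and $\varrho:=\sqrt{\alpha^2+\beta^2+2t}$. The numbers $a:=\alpha-\gamma=\varrho-\beta$ and $b:=\beta-\gamma=\varrho-\alpha$ are positive, and
\begin{equation}\label{eq:FB}
ab=t+\frac{\gamma^2}2,\qquad
\nabla\FB(\alpha,\beta)=\frac{(b,a)}{\varrho},\qquad
(a,-b)\cdot\nabla^2\FB(\alpha,\beta)(a,-b)=-\frac{2ab}{\varrho}.
\end{equation}
The first identity follows by squaring $\alpha+\beta-\gamma=\varrho$. The last one uses $\alpha a-\beta b=\varrho(a-b)$.

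\subsection{Preliminaries from or-constrained programming}

For $\bar x\in X$, let
\[
I^g(\bar x):=\{i\in\mathcal M\mid g_i(\bar x)=0\},\qquad
\mathcal I(\bar x):=\{l\in\mathcal Q\mid\min\{G_l(\bar x),H_l(\bar x)\}=0\}.
\]
Let $\mathcal J(\bar x)\subset\{m+1,\dots,N\}$ index those components $G_l$ and $H_l$ of $F$ which vanish at $\bar x$ and have $l\in\mathcal I(\bar x)$. We use the closed cones
\begin{align*}
Y_\textup W(\bar x)&:=\{y\ge0\mid\supp y\subset I^g(\bar x)\cup\mathcal J(\bar x)\},\\
Y_\textup M(\bar x)&:=\{y\in Y_\textup W(\bar x)\mid\mu_l\nu_l=0\text{ for all }l\in\mathcal Q\}.
\end{align*}
The next notions are taken from \cite{M19,M20}.

\begin{definition}
A point $\bar x\in X$ is called
\begin{enumerate}
\item \emph{W-stationary} (\emph{M-stationary}) if $\nabla_xL(\bar x,y)=0$ for some $y$ in $Y_\textup W(\bar x)$ (in $Y_\textup M(\bar x)$), and \emph{S-stationary} if, in addition, $\mu_l=\nu_l=0$ whenever $G_l(\bar x)=H_l(\bar x)=0$;
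\item \emph{asymptotically M-stationary} (\emph{AM-stationary}) if $\nabla_xL(x_k,y_k)\to0$ for some sequences $x_k\to\bar x$ and $y_k\in Y_\textup M(\bar x)$;
\item \emph{AM-regular} if each limit of vectors $F'(x_k)^\top y_k$ with $x_k\to\bar x$ and $y_k\in Y_\textup M(\bar x)$ lies in $F'(\bar x)^\top Y_\textup M(\bar x)$.
\end{enumerate}
\end{definition}

By definition, an AM-stationary point which is AM-regular is M-stationary.

For $J\subset\mathcal J(\bar x)$, put $X_J:=\{x\mid F_j(x)\le0,\ j\in\mathcal M\cup J\}$. We say that the error bound EB$(J)$ holds at $\bar x$ if there is $\kappa>0$ such that
\[
\dist(x,X_J)\le\kappa\max\bigl(\{0\}\cup\{F_j(x)\mid j\in\mathcal M\cup J\}\bigr)
\quad\text{for all $x$ near }\bar x.
\]
We call $J$ a \emph{branch} if it contains the index of exactly one of $G_l$ and $H_l$ for each $l\in\mathcal I(\bar x)$. Near $\bar x$, the set $X$ is the union of the sets $X_J$ over all branches.

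MPOC-MFCQ is the Mangasarian--Fromovitz condition for the system defining $X_{\mathcal J(\bar x)}$, with equality constraints left unsplit. It implies EB$(J)$ for every $J\subset\mathcal J(\bar x)$ by \cite{R76}, and it implies AM-regularity. If $F$ is affine, all these error bounds hold by Hoffman's lemma \cite{H52}. In general, error bounds and AM-regularity do not imply each other, see \cite{M20}.

\subsection{Preliminaries from semialgebraic geometry}

We use four standard facts, see \cite[Chapters~2, 3, 6, 7]{D98}.
\begin{itemize}
\item Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
\item A semialgebraic set-valued map has a semialgebraic selection on its domain.
\item A semialgebraic map on $B\subset\R^N$ is $C^1$ on an open set $U\subset B$ with $\vol(B\setminus U)=0$.
\item In a semialgebraic family of sets, the number of connected components is bounded.
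\end{itemize}

\begin{lemma}\label{lem:sa}
Let $\Gamma\subset\R^{N_1}\times\R^N\times\R^{N_2}$ be semialgebraic, and put $B_\pi:=\{\sigma\mid\exists\xi\colon(\pi,\sigma,\xi)\in\Gamma\}$. There is $K>0$ such that, for each $\pi$, one finds an open set $U\subset B_\pi$ with $\vol(B_\pi\setminus U)=0$ and a $C^1$ map $\Phi$ on $U$ with $(\pi,\sigma,\Phi(\sigma))\in\Gamma$ and the following property. If $\phi$ is a constant multiple of a component of $\Phi$, or the logarithm of a positive component, then
\[
\vol\{\sigma\in U\cap Q\mid|\phi(\sigma)|\le\Lambda,\ \|\nabla\phi(\sigma)\|>1/r\}\le K\Lambda rs^{N-1}
\]
for all $\Lambda,r>0$ and all cubes $Q$ of side $s$.
\end{lemma}

\begin{proof}
Choose a semialgebraic selection $\Phi(\pi,\sigma)$ of $\Gamma$. Let $U$ consist of the interior points of $B_\pi$ near which $\Phi(\pi,\cdot)$ is $C^1$. Then $\vol(B_\pi\setminus U)=0$.

Fix a component $\Phi_i$ and a line parallel to the $j$-th axis. The points of this line which lie in $U$ and satisfy $\partial\Phi_i/\partial\sigma_j\ne0$ form an open set. As $\pi$ and the line vary, these sets form a semialgebraic family. Hence each consists of at most $K_0$ intervals, where $K_0$ depends only on $\Gamma$. On every such interval, a function $\phi$ derived from $\Phi_i$ is monotone. So the integral of $|\partial_j\phi|$ over the part of the line in $U$ where $|\phi|\le\Lambda$ is at most $2K_0\Lambda$. By Fubini's theorem,
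\[
\int_{U\cap Q\cap\{|\phi|\le\Lambda\}}\|\nabla\phi\|\,\mathrm d\sigma\le2NK_0\Lambda s^{N-1}.
\]
Markov's inequality gives the claim.
\end{proof}

\section{Relaxation without shifts}\label{sec:W}

Let $x$ be feasible for P$(t,0)$. If the $l$-th relaxed or-constraint is active, then $G_l(x)$ and $H_l(x)$ are positive, and the gradient of $\varphi^t$ is a positive multiple of $(H_l(x),G_l(x))$, see \eqref{eq:FB}. Thus, if $x$ satisfies the KKT conditions up to an error $\varepsilon$ in the gradient equation, there is $y\ge0$ with
\begin{equation}\label{eq:KKT}
\begin{gathered}
\|\nabla_xL(x,y)\|\le\varepsilon,\qquad\lambda_ig_i(x)=0,\qquad\mu_lG_l(x)=\nu_lH_l(x),\\
(\mu_l,\nu_l)\ne0\ \Longrightarrow\ G_l(x)>0\ \land\ H_l(x)>0
\end{gathered}
\end{equation}
for all $i$ and $l$. The following theorem contains \cite[Theorems~5.2 and~5.5]{M19}.

\begin{theorem}\label{thm:W}
Let $t_k\downarrow0$ and $\varepsilon_k\to0$. Let $x_k$ be feasible for \textup{P}$(t_k,0)$ and satisfy its KKT conditions up to an error $\varepsilon_k$ in the gradient equation. Suppose that $x_k\to\bar x$, so that $\bar x\in X$, and that \textup{EB}$(J)$ holds at $\bar x$ for all $J\subset\mathcal J(\bar x)$. Then $\bar x$ is W-stationary.
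\end{theorem}

\begin{proof}
We start with a well-known multiplier bound, cf.\ \cite{GM17}. Let $x\in X_\varnothing$ be near $\bar x$, and let $p=g'(x)^\top\lambda$ with $\lambda\ge0$ supported on the active constraints. Denote by $\psi$ the support function of the convex hull of $0$ and the active gradients $\nabla g_i(x)$. For $d\in\R^n$ and $\tau\downarrow0$, EB$(\varnothing)$ gives $x^\tau\in X_\varnothing$ with $\|x^\tau-x-\tau d\|\le\kappa\tau\psi(d)+o(\tau)$. An accumulation point $\hat d$ of $(x^\tau-x)/\tau$ satisfies $p\cdot\hat d\le0$ and $\|d-\hat d\|\le\kappa\psi(d)$. Hence $p\cdot d\le\kappa\|p\|\psi(d)$ for all $d$. By separation, $\lambda$ can be chosen with $\sum_i\lambda_i\le\kappa\|p\|$.

Let $y_k=(\lambda^k,\mu^k,\nu^k)$ satisfy \eqref{eq:KKT} at $x_k$, and put $\beta_k:=\|(\mu^k,\nu^k)\|$. By the above, we may assume $\|\lambda^k\|=O(1+\beta_k)$. For large $k$, the multipliers belonging to $i\notin I^g(\bar x)$ or $l\notin\mathcal I(\bar x)$ vanish. If $G_l(\bar x)=0<H_l(\bar x)$, then $\nu_l^k=\mu_l^kG_l(x_k)/H_l(x_k)=o(\beta_k)$, and likewise with $G$ and $H$ interchanged. So all entries of $y_k$ outside $I^g(\bar x)\cup\mathcal J(\bar x)$ are $o(\beta_k)$. If $\{\beta_k\}$ is bounded, any accumulation point of $\{y_k\}$ proves W-stationarity.

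Otherwise, $\beta_k\to\infty$ and $y_k/\beta_k\to\bar y\in Y_\textup W(\bar x)$ along a subsequence. Then $F'(\bar x)^\top\bar y=0$, and $J:=\supp\bar y\cap\mathcal J(\bar x)$ is nonempty. For large $k$, we have $F_j(x_k)>0$ for $j\in J$ and $g_i(x_k)=0$ for $i\in\mathcal M\cap\supp\bar y$. Put $\rho_k:=\max_{j\in J}F_j(x_k)>0$. By EB$(J)$, there are $\hat x_k\in X_J$ with $\|x_k-\hat x_k\|=O(\rho_k)$, and
\[
\bar y\cdot F(x_k)-\bar y\cdot F(\hat x_k)\ge\rho_k\min_{j\in J}\bar y_j.
\]
The left-hand side is $o(\rho_k)$, because $\bar y\cdot F$ is $C^1$ with vanishing gradient at $\bar x$. This is a contradiction.
\end{proof}

Error bounds for the branches alone do not suffice for KKT points, with or without shifts.

\begin{example}\label{ex:cusp}
Let $f(x)=-x_2$, $G(x)=x_1$, and $H(x)=x_2^2-x_1$. Both branches satisfy LICQ at the origin, which is not W-stationary. For $u,v\ge0$, the point with $x_1=u+\sqrt t$ and $x_2=(u+v+2\sqrt t)^{1/2}$ is a KKT point of P$(t,\sigma)$ with $\mu=\nu=1/(2x_2)$. It tends to the origin as $(t,\sigma)\to0$.
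\end{example}

\section{Relaxation with generic shifts}\label{sec:M}

Throughout this section, $f$ and $F$ are of class $C^\infty$.

\subsection{Inexact solution of the subproblems}

Denote the constraints of P$(t,\sigma)$ by $\Psi_j(x)\le0$, $j=1,\dots,m+q$. We use the tolerance $\varepsilon_j:=t/2$ for constraints built from $\KS$, and $\varepsilon_j:=\sqrt t$ for all others.

\begin{definition}
A point $x$ is an \emph{approximate second-order point} of P$(t,\sigma)$ if $\Psi_j(x)\le\varepsilon_j$ for all $j$ and there are a set $\mathcal A\subset\{j\mid\Psi_j(x)\ge-\varepsilon_j\}$ and numbers $\xi_j\ge0$, $j\in\mathcal A$, such that $\mathcal L:=f+\sum_{j\in\mathcal A}\xi_j\Psi_j$ satisfies $\|\nabla\mathcal L(x)\|\le\sqrt t$ and
\[
d^\top\nabla^2\mathcal L(x)d\ge-\sqrt t\,\|d\|^2\quad\text{whenever }\nabla\Psi_j(x)\cdot d=0\text{ for all }j\in\mathcal A.
\]
\end{definition}

The Hessian exists, since $\KS(a,b)\ge-t/2$ forces $a,b>0$. Only the weak second-order condition, on a subspace, is required. We rewrite these conditions in a form which does not depend on the choice of $\varphi^t$.

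\begin{lemma}\label{lem:form}
Let $x$ be an approximate second-order point of \textup{P}$(t,\sigma)$. Then there are $y=(\lambda,\mu,\nu)$ and $z=(c,a,b)$ in $\R^N$ and sets $I\subset\mathcal M$, $A\subset\mathcal Q$ with the following properties.
\begin{enumerate}[(a)]
\item $\|F(x)-\sigma-z\|_\infty\le\sqrt t$ and $\|\nabla_xL(x,y)\|\le\sqrt t$.
\item $y\ge0$, $c\le0$, and $\min\{a_l,b_l\}\le\sqrt{2t}$ for all $l$. Moreover, $c_i=0$ for $i\in I$, $\lambda_i=0$ for $i\notin I$, $\mu_l=\nu_l=0$ for $l\notin A$, and
\[
a_l,b_l>0,\qquad t/2\le a_lb_l\le2t,\qquad\mu_la_l=\nu_lb_l=:\omega_l\qquad\text{for }l\in A.
\]
\item Let $T$ be the space of all $(c^*,a^*,b^*)\in\R^N$ with $c_i^*=0$ for $i\in I$ and $(a_l^*,b_l^*)=\tau_l(a_l,-b_l)$ for $l\in A$ and suitable coefficients $\tau_l\in\R$. If $F'(x)d\in T$ has the coefficients $\tau_l$, then
\[
d^\top\nabla^2_{xx}L(x,y)d-2\sum_{l\in A}\omega_l\tau_l^2\ge-\sqrt t\,\|d\|^2.
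\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ and $A$ index the inequalities and the relaxed or-constraints in $\mathcal A$. For $i\in I$, put $\lambda_i:=\xi_i$ and $c_i:=0$. For $i\notin I$, put $\lambda_i:=0$ and $c_i:=\min\{0,g_i(x)-w_i\}$. Write $(\alpha_l,\beta_l):=(G_l(x)-u_l,H_l(x)-v_l)$. Put $(\mu_l,\nu_l):=\xi_{m+l}\nabla\varphi^t(\alpha_l,\beta_l)$ for $l\in A$ and $(\mu_l,\nu_l):=0$ otherwise.

For $\KS$, take $(a_l,b_l):=(\alpha_l,\beta_l)$. If both entries are positive, as is the case for $l\in A$, then $\KS(a,b)=ab-t$ near this point, and the assertions follow. For $\FB$, let $\gamma_l:=\FB(\alpha_l,\beta_l)$. Take $(a_l,b_l):=(\alpha_l-\gamma_l,\beta_l-\gamma_l)$ if $|\gamma_l|\le\sqrt t$, and apply \eqref{eq:FB}. If $\gamma_l<-\sqrt t$, then $l\notin A$ and $\min\{\alpha_l,\beta_l\}\le\sqrt t$, so we can take $(a_l,b_l):=(\alpha_l,\beta_l)$.
\end{proof}

\subsection{Multiplier estimates for most shifts}

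To exploit the negative term in (c), one needs a direction $d$ which moves along the rounded kink. The classical argument \cite{S01} obtains it from LICQ for the original program. We instead differentiate a selection of solutions with respect to the shift. The passage from smooth to polynomial data follows Yomdin's proof of the quantitative Sard theorem \cite{Y83}.

\begin{proposition}\label{prop:key}
For all $R\ge1$ and $\eta>0$, there are $C,t_0>0$ with the following property. Let $0<t<t_0$ and $C\sqrt t\le r\le1$, and let $Q\subset[-1,1]^N$ be a cube of side $s$. Then there is a set $E\subset Q$ with
\[
\vol E\le Ct^{-\eta}rs^{N-1}
\]
such that, for $\sigma\in Q\setminus E$, all $(x,y,z,I,A)$ satisfying \textup{(a)--(c)} and $\|x\|_\infty\le R$ obey
\begin{equation}\label{eq:key}
\|y\|\le\frac Cr,\qquad
\max_{l\in\mathcal Q}\min\{\mu_l,\nu_l\}\le C\Bigl(\frac t{r^2}\|y\|+\frac{\sqrt t}r\Bigr).
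\end{equation}
\end{proposition}

\begin{proof}
There are finitely many pairs $(I,A)$, so we fix one. We may assume that $I$ and $A$ are not both empty, since otherwise $y=0$. Put $C_0:=1+\max\{\|\nabla f(x)\|\mid\|x\|_\infty\le R\}$.

\emph{Step 1: Polynomial models.}
Fix $\ell\in\N$ with $(\ell-1)\eta\ge4n$. Partition $[-R,R]^n$ into $O(t^{-\eta/2})$ cubes of side at most $t^{\eta/(2n)}$. On each cube, the Taylor polynomial $(\tilde f,\tilde F)$ of degree $\ell$ at its center approximates $(f,F)$ and its first two derivatives with an error $O(t^2)$, uniformly over the cubes. Write $\tilde L(x,y):=\tilde f(x)+y\cdot\tilde F(x)$.

Call $(x,y,z,D,\gamma,e)$, where $D\in\R^{N\times n}$, a \emph{model tuple} for $\sigma$ if (b) holds together with
\begin{gather}
\gamma=\tilde F(x)-\sigma-z,\qquad e=\nabla_x\tilde L(x,y),\label{eq:m1}\\
\|x\|_\infty\le R,\qquad\|\gamma\|_\infty\le2\sqrt t,\qquad\|e\|\le\sqrt t+t(1+\|y\|),\label{eq:m2}\\
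\|D-\tilde F'(x)\|\le t,\qquad\|D^\top y\|\le C_0,\qquad a_l,b_l\in[t^2,t^{-2}]\quad(l\in A),\label{eq:m3}
\end{gather}
and if, whenever $Dd\in T$ has the coefficients $\tau_l$,
\begin{equation}\label{eq:m4}
d^\top\nabla^2_{xx}\tilde L(x,y)d-2\sum_{l\in A}\omega_l\tau_l^2\ge-\bigl(\sqrt t+t(1+\|y\|)\bigr)\|d\|^2.
\end{equation}
Suppose that (a)--(c) hold with $\sigma\in Q$ and $\|x\|_\infty\le R$. If $t_0$ is small, then $D:=F'(x)$ and \eqref{eq:m1} give a model tuple for the polynomials of a cube containing $x$. For the last condition in \eqref{eq:m3}, note that $z$ is uniformly bounded by (a) and that $a_lb_l\ge t/2$.

\emph{Step 2: A selection of bad tuples.}
Let $C_1\ge1$ be a large constant, to be fixed below in terms of $n$, $N$, and $C_0$ only. Assume $\delta:=\sqrt t/r\le1/C_1$. Let the parameter $\pi$ consist of $t$, $r$, and the coefficients of arbitrary polynomials $(\tilde f,\tilde F)$ of degree at most $\ell$. Let $\Gamma$ be the set of all triples formed by $\pi$, $\sigma$, and a model tuple which violates \eqref{eq:key} with $C=C_1$. This set is semialgebraic.

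For fixed $\pi$, Lemma~\ref{lem:sa} provides such tuples as $C^1$ functions of $\sigma\in U$. Call the components of
\[
x,\qquad\gamma/\sqrt t,\qquad e/\sqrt t,\qquad\sqrt t\,y,\qquad\log a_l,\quad\log b_l\quad(l\in A)
\]
\emph{test functions}. Put $\Lambda:=2\log(1/t)$. We may assume $\Lambda\ge\max\{R,2\}$ and $t\le1/4$. We claim:
\begin{equation}\label{eq:claim}
\text{at each }\sigma\in U,\text{ some test function has }|\phi(\sigma)|\le\Lambda\text{ and }\|\nabla\phi(\sigma)\|>1/r.
\end{equation}
Given this claim, Lemma~\ref{lem:sa} yields $\vol(B_\pi\cap Q)\le K_1\log(1/t)\,rs^{N-1}$ with $K_1$ independent of $\pi$. The union $E$ of the sets $B_\pi\cap Q$ over the $O(t^{-\eta/2})$ models from Step~1 is then as required, for a suitable $C\ge C_1$.

Suppose that \eqref{eq:claim} fails at some $\sigma\in U$. We show that the selected tuple satisfies \eqref{eq:key} with $C=C_1$, which contradicts the definition of $\Gamma$. From now on, everything is evaluated at $\sigma$, and $x',y',z',\gamma',e'$ are Jacobians with respect to $\sigma$. Constants in $O(\cdot)$ depend only on $n$, $N$, and $C_0$, and not on $C_1$.

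\emph{Step 3: The first estimate.}
By \eqref{eq:m2} and \eqref{eq:m3}, the logarithms and the components of $x$ and $\gamma/\sqrt t$ are bounded by $\Lambda$ in modulus. Hence
\begin{equation}\label{eq:slow}
\|x'\|=O(1/r),\quad\|\gamma'\|=O(\delta),\quad\|\nabla a_l\|\le a_l/r,\quad\|\nabla b_l\|\le b_l/r\quad(l\in A).
\end{equation}
Put $\rho_l:=\|(a_l,b_l)\|$ and split $A$ into
\[
A_1:=\{l\in A\mid\rho_l\le r/(4\sqrt N)\},\qquad A_2:=A\setminus A_1.
\]
Let $S$ be the matrix which maps $(c^*,a^*,b^*)\in\R^N$ to the vector with the entries
\[
c_i^*\quad(i\in I),\qquad a_l^*,\ b_l^*\quad(l\in A_1),\qquad(b_la_l^*+a_lb_l^*)/\rho_l\quad(l\in A_2).
\]
Its rows are orthonormal. The rows of $Sz'$ belonging to $I$ vanish. By \eqref{eq:slow}, those belonging to $A_1$ have norm at most $1/(4\sqrt N)$. Those belonging to $A_2$ have norm at most
\[
\frac{2a_lb_l}{\rho_lr}\le\frac{2\min\{a_l,b_l\}}r=O(\delta).
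\]
So $\|Sz'\|\le1/4+O(\delta)$. Differentiating the first equation in \eqref{eq:m1} gives
\[
Dx'=\mathrm{Id}+z'+\gamma'+(D-\tilde F'(x))x'.
\]
Thus, for large $C_1$, the square matrix $W:=SDx'S^\top$ satisfies
\begin{equation}\label{eq:W}
\|W-\mathrm{Id}\|\le1/4+O(\delta)\le1/2.
\end{equation}
By (b), $(\mu_l,\nu_l)$ is a multiple of $(b_l,a_l)$ for $l\in A$, and $y$ lies in the row space of $S$. Hence $y=S^\top Sy$, and \eqref{eq:W} implies
\[
\tfrac12\|y\|^2\le(Sy)^\top W(Sy)=(D^\top y)\cdot(x'y)\le C_0\|x'\|\,\|y\|.
\]
This proves $\|y\|=O(1/r)$.

For large $C_1$, we obtain $\sqrt t\|y\|\le1/2$ and $\sqrt t+t(1+\|y\|)\le2\sqrt t$. So the remaining test functions are bounded by $\Lambda$ as well, and therefore
\begin{equation}\label{eq:slow2}
\|e'\|=O(\sqrt t/r),\qquad\|y'\|=O\bigl(1/(r\sqrt t)\bigr).
\end{equation}

\emph{Step 4: The second estimate.}
Let $z^*\in\R^N$ have the entries $(a_l^*,b_l^*)=(a_l,-b_l)/\rho_l$ for $l\in A_1$ and zeros elsewhere. Put $\dot\sigma:=S^\top W^{-1}Sz^*$, so that $\|\dot\sigma\|\le2\sqrt q$. A dot will denote the derivative in direction $\dot\sigma$. The vector $d:=x'\dot\sigma$ satisfies $\|d\|=O(1/r)$ and $SDd=Sz^*$. Consequently $Dd\in T$, and its coefficients satisfy $\tau_l=1/\rho_l$ for $l\in A_1$.

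Differentiate the second equation in \eqref{eq:m1} and multiply by $d$. With \eqref{eq:m3} and \eqref{eq:slow2}, we find
\[
d^\top\nabla^2_{xx}\tilde L(x,y)d=\dot e\cdot d-\dot y\cdot\tilde F'(x)d=-\dot y\cdot Dd+O(\sqrt t/r^2).
\]
For $l\in A$, put $p_l:=\dot b_l/b_l-\dot a_l/a_l$. Then $|p_l|\le4\sqrt q/r$ by \eqref{eq:slow}. Differentiating $\mu_la_l=\nu_lb_l$ gives $a_l\dot\mu_l-b_l\dot\nu_l=\omega_lp_l$. The entries of $Dd$ belonging to $I$ vanish, and so do the entries of $\dot y$ belonging neither to $I$ nor to $A$. Hence $\dot y\cdot Dd=\sum_{l\in A}\omega_l\tau_lp_l$, and \eqref{eq:m4} becomes
\[
\sum_{l\in A}\omega_l(2\tau_l^2+\tau_lp_l)\le O(\sqrt t/r^2).
\]
We have $2\tau_l^2+\tau_lp_l\ge\tau_l^2-p_l^2/4\ge\tau_l^2-4q/r^2$. For $l\in A_1$, moreover, $4q/r^2\le q/(4N\rho_l^2)\le1/(2\rho_l^2)$. Since $\omega_l\ge0$, it follows that
\begin{equation}\label{eq:absorb}
\frac12\sum_{l\in A_1}\frac{\omega_l}{\rho_l^2}\le\frac{4q}{r^2}\sum_{l\in A_2}\omega_l+O(\sqrt t/r^2).
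\end{equation}
Finally, $(\mu_l,\nu_l)=\omega_l(1/a_l,1/b_l)$ yields
\[
\omega_l\rho_l=a_lb_l\|(\mu_l,\nu_l)\|\le2t\|y\|,\qquad\min\{\mu_l,\nu_l\}\le\sqrt2\,\omega_l/\rho_l\qquad(l\in A).
\]
For $l\in A_2$, this gives $\omega_l=O(t\|y\|/r)$ and $\min\{\mu_l,\nu_l\}=O(t\|y\|/r^2)$. For $l\in A_1$, we then deduce from \eqref{eq:absorb} that
\[
\min\{\mu_l,\nu_l\}\le r\,\frac{\omega_l}{\rho_l^2}=O\Bigl(\frac t{r^2}\|y\|+\frac{\sqrt t}r\Bigr).
\]
So \eqref{eq:key} holds with $C=C_1$ if $C_1$ exceeds the constants above. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Convergence}

We can now prove the main result. Its summability assumption holds for geometrically decreasing parameters, such as the choice $t_k=0.01^k$ in \cite{M19}.

\begin{theorem}\label{thm:M}
Let $f$ and $F$ be of class $C^\infty$, let $0<\theta<1/2$, and let $t_k>0$ satisfy $\sum_kt_k^\eta<\infty$ for every $\eta>0$. For almost every $\zeta\in(0,\infty)^N$, the shifts $\sigma_k:=t_k^\theta\zeta$ have the following properties.
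\begin{enumerate}[(i)]
\item For every $k$, LICQ holds at all feasible points of \textup{P}$(t_k,\sigma_k)$. In particular, the local minimizers of this program are approximate second-order points.
\item Let $x_k$ be any approximate second-order points of \textup{P}$(t_k,\sigma_k)$, and let $x_k\to\bar x$ along a subsequence. Then $\bar x\in X$. If \textup{EB}$(J)$ holds at $\bar x$ for every branch $J$, then the multipliers $y_k$ from Lemma~\ref{lem:form} are bounded along this subsequence, and $\bar x$ is M-stationary.
\item If $\theta<1/3$, then every such point $\bar x$ is AM-stationary, without any constraint qualification. It is thus M-stationary whenever it is AM-regular.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This is the usual application of Sard's theorem, cf.\ \cite{SR79}. Fix $k$ and a nonempty set $\mathcal A$ of constraints. The map $(x,\zeta)\mapsto(\Psi_j)_{j\in\mathcal A}$ is $C^\infty$ near its zero set. There, its derivative in $\zeta$ is surjective, because the constraints depend on disjoint groups of entries of $\zeta$, each with nonzero gradient. So the zero set is a smooth manifold, and almost every $\zeta$ is a regular value of its projection to the $\zeta$-space. For such $\zeta$, the derivative in $x$ is surjective at all zeros. There are only countably many pairs $(k,\mathcal A)$.

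\emph{The exceptional set for (ii) and (iii).}
Choose $\theta_1\in(\theta,1/2)$, with $\theta_1<1/3$ if $\theta<1/3$. Put $s_k:=t_k^\theta$, $r_k:=t_k^{\theta_1}$, and $\eta:=(\theta_1-\theta)/2$. For $R\in\N$ and large $k$, apply Proposition~\ref{prop:key} to $t_k$, $r_k$, and the cube $[0,Rs_k]^N$. The resulting sets $E_k$ satisfy
\[
\vol(s_k^{-1}E_k)\le CR^{N-1}t_k^{-\eta}r_k/s_k=CR^{N-1}t_k^\eta.
\]
By the Borel--Cantelli lemma, almost every $\zeta\in[0,R]^N$ lies in only finitely many sets $s_k^{-1}E_k$. We remove these null sets for all $R\in\N$ and fix one of the remaining vectors $\zeta$.

Now let $x_k\to\bar x$ along a subsequence, which we do not relabel. Take $y_k$ and $z_k=(c^k,a^k,b^k)$ from Lemma~\ref{lem:form}. Choosing $R$ large, we see that \eqref{eq:key} holds for all large $k$ with $t=t_k$, $r=r_k$, and a fixed $C$. By (a), $z_k\to F(\bar x)$, so (b) gives $\bar x\in X$.

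For each $l$, select the index of $G_l$ if $a_l^k\le b_l^k$ and that of $H_l$ otherwise. After splitting the sequence into finitely many subsequences, we may assume that the set $J^*$ of selected indices does not depend on $k$. Then $J:=J^*\cap\mathcal J(\bar x)$ is a branch. Let $\hat y_k$ agree with $y_k$ on $\mathcal M\cup J^*$ and vanish elsewhere, and put $\check y_k:=y_k-\hat y_k$. By (b) and $z_k\to F(\bar x)$, we have for large $k$
\begin{equation}\label{eq:supp}
\supp\hat y_k\subset I^g(\bar x)\cup J,\qquad\text{hence}\qquad\hat y_k\in Y_\textup M(\bar x).
\end{equation}
Since $\mu_l^ka_l^k=\nu_l^kb_l^k$, the discarded multiplier is the smaller one of each pair. Thus \eqref{eq:key} yields
\begin{equation}\label{eq:minor}
\|\check y_k\|=O\bigl(t_k^{1-2\theta_1}\|y_k\|+t_k^{1/2-\theta_1}\bigr),\qquad\|y_k\|=O\bigl(t_k^{-\theta_1}\bigr).
\end{equation}
In particular, $\|\check y_k\|=o(1+\|\hat y_k\|)$.

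(ii) By (a), (b), and $\sqrt{t_k}=o(s_k)$, we have $F_j(x_k)\le O(s_k)$ for $j\in\mathcal M\cup J$. So EB$(J)$ provides $\hat x_k\in X_J$ with $\|x_k-\hat x_k\|=O(s_k)$. For $j\in\supp\hat y_k$, the $j$-th entry of $z_k$ is nonnegative, whence $F_j(x_k)\ge s_k\zeta_j-\sqrt{t_k}$. With $\zeta_0:=\min_j\zeta_j>0$, these $j$ satisfy
\[
\nabla F_j(x_k)\cdot(x_k-\hat x_k)=F_j(x_k)-F_j(\hat x_k)+o(s_k)\ge\tfrac12\zeta_0s_k
\]
for large $k$. Consequently,
\begin{align*}
\tfrac12\zeta_0s_k\|\hat y_k\|&\le\bigl(F'(x_k)^\top\hat y_k\bigr)\cdot(x_k-\hat x_k)\\
&=\bigl(\nabla_xL(x_k,y_k)-\nabla f(x_k)-F'(x_k)^\top\check y_k\bigr)\cdot(x_k-\hat x_k)
=O\bigl(s_k(1+\|\check y_k\|)\bigr).
\end{align*}
As $\|\check y_k\|=o(1+\|\hat y_k\|)$, the sequence $\{\hat y_k\}$ is bounded and $\check y_k\to0$. By \eqref{eq:supp} and (a), every accumulation point $\bar y$ of $\{y_k\}$ lies in $Y_\textup M(\bar x)$ and satisfies $\nabla_xL(\bar x,\bar y)=0$.

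(iii) Here $\theta_1<1/3$, so \eqref{eq:minor} gives $\|\check y_k\|=O(t_k^{1-3\theta_1}+t_k^{1/2-\theta_1})\to0$. Hence $\nabla_xL(x_k,\hat y_k)\to0$, and \eqref{eq:supp} shows AM-stationarity.
\end{proof}

\subsection{Relations to complementarity-constrained programming}

A constraint $0\le G_l(x)\perp H_l(x)\ge0$ is an or-constraint together with the inequalities $-G_l(x)\le0$ and $-H_l(x)\le0$. In this way, P$(t,\sigma)$ becomes a shifted form of Scholtes' relaxation of an MPCC, and the branches become the usual branch programs.

M-stationarity for the MPCC is stronger than M-stationarity for this reformulation. Let $g$ denote the remaining inequalities. Let $Y_\textup{CC}(\bar x)$ be the closed set of all $(\lambda,\bar\mu,\bar\nu)$ such that, for all $i$ and $l$,
\[
\lambda_i\ge0,\qquad\lambda_ig_i(\bar x)=\bar\mu_lG_l(\bar x)=\bar\nu_lH_l(\bar x)=0,\qquad
\bar\mu_l\bar\nu_l=0\ \lor\ \bar\mu_l,\bar\nu_l>0.
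\]
M-stationarity, AM-stationarity, and AM-regularity for the MPCC are defined as before, with $Y_\textup{CC}(\bar x)$ in place of $Y_\textup M(\bar x)$ and $(g,-G,-H)$ in place of $F$.

\begin{corollary}
For an MPCC written in this form, Theorem~\ref{thm:M} holds with all notions understood in the MPCC sense. In particular, limits are M-stationary under MPCC-MFCQ, and also whenever the constraint functions are affine.
\end{corollary}

\begin{proof}
In the preceding proof, let $\alpha_l$, $\beta_l$ be the entries of $\hat y_k$ belonging to $-G_l\le0$ and $-H_l\le0$. Let $\hat\mu_l$, $\hat\nu_l$ be those belonging to the or-constraint. Put $\bar\mu_l:=\alpha_l-\hat\mu_l$ and $\bar\nu_l:=\beta_l-\hat\nu_l$.

For large $k$, all entries of $\sigma_k$ exceed $\sqrt{t_k}$. By (a) and (b), $l\in A$ then implies that $G_l(x_k)$ and $H_l(x_k)$ are positive, whereas $\alpha_l>0$ implies $G_l(x_k)<0$ and $\beta_l>0$ implies $H_l(x_k)<0$. So $\alpha_l=\beta_l=0$ and $\bar\mu_l\bar\nu_l=0$ for $l\in A$, while $\bar\mu_l,\bar\nu_l\ge0$ for $l\notin A$. Together with \eqref{eq:supp}, this shows $(\lambda,\bar\mu,\bar\nu)\in Y_\textup{CC}(\bar x)$. The gradient of the MPCC-Lagrangian for this multiplier is $\nabla_xL(x_k,\hat y_k)$. It tends to zero in cases (ii) and (iii), and the multipliers are bounded in case (ii). Finally, MPCC-MFCQ implies MFCQ, and thus an error bound, for each branch program.
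\end{proof}

\section{Sharpness of the results}\label{sec:ex}

By Example~\ref{ex:cusp}, Theorem~\ref{thm:M} fails for mere KKT points. We now examine its other ingredients, starting with the size of the shift.

\begin{example}\label{ex:affine}
For $0<\delta<1$, consider the affine program
\[
-\delta x_2-x_3\to\min,\qquad x_2+x_1\le0,\quad x_2-x_1\le0,\qquad x_3+x_1\le0\ \lor\ x_3-x_1\le0.
\]
All four constraint functions decrease in direction $(0,-1,-1)$, so MPOC-MFCQ holds at the origin. The equation $\nabla_xL=0$ reads $\lambda_1+\lambda_2=\delta$, $\mu+\nu=1$, and $\lambda_1-\lambda_2=\nu-\mu$. It has no nonnegative solution with $\mu\nu=0$. Hence the origin is not M-stationary.

Put $p:=(w_1-w_2)/2$ and $\Delta=\Delta(\sigma):=(u-v)/2-p$. The feasible set of P$(t,\sigma)$ is given by
\[
x_2\le\tfrac12(w_1+w_2)-|x_1-p|,\qquad x_3\le\tfrac12(u+v)+\sqrt{(x_1-p-\Delta)^2+t}.
\]
Minimizing over $x_2$ and $x_3$ leaves $\delta|x_1-p|-\sqrt{(x_1-p-\Delta)^2+t}$, up to a constant. So the point with $x_1=p$ at which all constraints are active is a strict local minimizer if $|\Delta|<\delta\sqrt{\Delta^2+t}$. It tends to the origin as $(t,\sigma)\to0$.

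This condition holds for $\sigma=0$, and for small $t$ if $\sigma=o(\sqrt t)$. For $\sigma=\sqrt t\,\zeta$, it holds on an open set of vectors $\zeta$, which contains any given bounded set if $\delta$ is close to $1$. Thus Theorem~\ref{thm:M}(ii) fails for the unshifted method and for every $\theta\ge1/2$.
\end{example}

Next, no sequence of shifts works for all programs.

\begin{example}\label{ex:det}
Let $t_k\downarrow0$ and $\sigma_k\to0$ be arbitrary. In Example~\ref{ex:affine}, take $\delta=1/2$, add a variable $s$, and replace the two inequalities by $x_2\pm(x_1-\psi(s))\le0$. If $\psi(0)=0$ and $\nabla\psi(0)=0$, the origin still satisfies MPOC-MFCQ and is not M-stationary. The reduced objective is now
\[
\tfrac12|x_1-p-\psi(s)|-\sqrt{(x_1-p-\Delta)^2+t}.
\]
Choose increasing indices $k_j$ with $|\Delta(\sigma_{k_j})|\le2^{-j^2}$. Take $\chi\in C^\infty(\R)$ with support in $(3/4,3/2)$ and $\chi=1$ near $1$, and put
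\[
\psi(s):=\sum_{j\ge1}\Delta(\sigma_{k_j})\chi(2^js).
\]
This function is $C^\infty$, is flat at $0$, and equals $\Delta(\sigma_{k_j})$ near $2^{-j}$. Therefore P$(t_{k_j},\sigma_{k_j})$ has a local minimizer with $s=2^{-j}$ and $x_1=p+\Delta$. These minimizers converge to the origin.
\end{example}

Nor can $C^\infty$ be replaced by a fixed finite degree of smoothness.

\begin{example}
Let $\ell\ge2$. Whitney \cite{W35} constructed a $C^\ell$ function on $\R^{\ell+1}$ which is not constant on an arc of critical points. Affine transformations and a cutoff give a $C^\ell$ function $\chi$, supported in $\{s\mid3/4<\|s\|<3/2\}$, which attains every value in $[-1,1]$ at a critical point in this annulus. In Example~\ref{ex:det}, let $s\in\R^{\ell+1}$ and use the $C^\ell$ function $\psi(s):=\sum_j2^{-j^2}\chi(2^js)$.

For \emph{every} sequence $\sigma_k\to0$, there are critical points $s_k\to0$ of $\psi$ with $\psi(s_k)=\Delta(\sigma_k)$ for large $k$. The point with $s=s_k$ and $x_1=p+\Delta$ at which all constraints are active is a KKT point with $\lambda_1=\lambda_2=1/4$ and $\mu=\nu=1/2$. The null space of the active gradients is $\{d\mid d_1=d_2=d_3=0\}$. The Hessian of the Lagrangian vanishes on it, because the terms containing $\psi$ cancel. So these are exact second-order points, and they converge to the origin.
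\end{example}

Finally, the conclusion cannot be raised to S-stationarity.

\begin{example}
Minimize $-x_1+\psi(x_2)$ subject to $x_1\le0\lor x_2\le0$, where $\psi(s):=\mathrm e^{-1/s^2}\sin^2(\pi/s)$ and $\psi(0):=0$. The gradients of $G$ and $H$ are linearly independent. The only multiplier at the origin is $(\mu,\nu)=(1,0)$, so the origin is not S-stationary. Each point $(0,1/j)$, $j\in\N$, is a strict local minimizer.

Let $t_k\downarrow0$ and $0\le\sigma_k\to0$. The relaxed feasible sets are closed, contain $X$, and converge to $X$. Hence minimizers over their intersections with a small closed ball around $(0,1/j)$ tend to its center. A diagonal choice gives local minimizers of subproblems P$(t_{k_j},\sigma_{k_j})$ which converge to the origin. The same argument applies to any relaxation whose feasible sets have these three properties.
\end{example}

\section{Concluding remarks}\label{sec:end}

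The direct relaxation of or-constraints reaches W-stationary points under error bounds alone, but it may miss M-stationarity even if its subproblems are solved to strict local optimality. A generic shift which is larger than the rounded part of the kink removes this defect for approximate second-order points of smooth programs. It needs no additional variables and makes all subproblems regular.

We do not know whether the bound $\theta<1/3$ in Theorem~\ref{thm:M}(iii) is optimal. The constant in the measure estimate of Proposition~\ref{prop:key} is not explicit and may grow quickly with the dimension. Our results are therefore asymptotic, and the effect of the shift in computations remains to be tested.

\end{document}
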